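# Mining Robust Closed Itemsets in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a closed itemset is the probability that it stays closed when each transaction is kept with probability $\alpha$. Tatti, Moerchen, and Calders expressed it by inclusion–exclusion over up to $K$ items and proved that testing it against a threshold is NP-hard. We study the problem of finding all robust closed itemsets. Let $\beta>\alpha$ be a second sampling rate and let $\theta=\ln(1-\alpha)/\ln(1-\beta)<1$. We show that inclusion–exclusion over only $O(K^\theta)$ items gives a value between the robustness at $\alpha$ and the robustness at $\beta$, up to any fixed additive error. The exponent $\theta$ is optimal. We derive a deterministic algorithm with delay $|D|^{O(K^\theta\log K)}$ that lists every itemset that is robust at $\alpha$, and only itemsets that are nearly as robust at $\beta$. We also strengthen the hardness result. For all fixed rates and thresholds, mining is not output-polynomial unless P = NP, even in datasets where robustness is easy to evaluate. Under the exponential time hypothesis, the exponent $\theta$ in the delay is optimal up to an absolute constant factor, and no exponent below 1 is possible when $\beta=\alpha$.

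**Keywords:** pattern reduction, robust itemsets, closed itemsets, concept stability, enumeration, hypercontractivity

## 1. Introduction

A transaction database usually has far more frequent itemsets than anyone can inspect. Reporting only the closed itemsets [Pasquier et al. 1999] removes some of the redundancy, but an itemset may owe its closedness to a single transaction. Tatti, Moerchen, and Calders [2014] therefore proposed to score an itemset by its *robustness*, the probability that a given property survives random subsampling. Their goal was to mine all itemsets whose robustness reaches a threshold.

They reached this goal for free, non-derivable, and totally shattered itemsets. For a closed itemset $X$ over $K$ items they obtained a formula with $2^{K-|X|}$ terms, and proved that comparing its value with a threshold is NP-hard.

This does not determine the complexity of mining. Their reduction uses an exponentially small sampling rate and threshold, and the robustness of one itemset is easy to estimate by sampling. A miner that is allowed some tolerance near the threshold could thus still be fast. On the other hand, we know of no such miner with a worst-case guarantee better than exhaustive search.

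In this paper we improve both the formula and the hardness result. We allow a tolerance in the threshold and in the sampling rate, and we find that the second one governs the complexity. Without it, exhaustive search is essentially optimal under the exponential time hypothesis. With any fixed tolerance in the rate, the number $K$ in the exponent can be replaced by $K^\theta$ for an explicit $\theta<1$, up to logarithmic factors. For example, the rates $1/2$ and $3/4$ give $\sqrt K$. The main tool is an inequality that describes how an increasing event behaves when a subsample is subsampled again.

We discuss earlier work in Section 2 and state our main results in Section 3. We shorten the formula in Section 4, give the mining algorithm in Section 5, and prove the lower bounds in Section 6. Sections 7 and 8 contain a discussion and a summary.

## 2. Related work and motivation

For $\alpha=1/2$, the robustness of a closed itemset is the *stability* of a formal concept, which is #P-hard to compute [Kuznetsov 2007] and can be estimated by sampling [Babin and Kuznetsov 2012]. Like the hardness result of Tatti et al. [2014], these results concern one given itemset.

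The closest work on mining replaces robustness by a margin. Let $\Delta(X)$ be the smallest loss of support caused by adding an item to $X$. Boley et al. [2009] showed that the itemsets with $\Delta(X)\ge d$ form a closure system and can be listed efficiently. Bounds of Buzmakov et al. [2017] place the probability of losing closedness between $(1-\alpha)^{\Delta(X)}$ and $K(1-\alpha)^{\Delta(X)}$. Because of the factor $K$, the margin gives no guarantee at fixed rates and thresholds. Our algorithm uses many closure systems, and that of Boley et al. is the simplest of them. Buzmakov et al. also mine robust itemsets by adding items to the dataset one at a time. Their running time depends on how many itemsets survive in the intermediate datasets, and their polynomial-time variant raises the threshold when there are too many.

Our short formula is a sparsification result for monotone CNF formulas. Gopalan et al. [2013] and Lovett et al. [2020] sparsify formulas under a fixed distribution, with bounds in terms of width, and the latter use hypercontractivity to do so. We change the distribution and obtain the exact exponent in terms of the number of clauses. We prove our inequality by the classical method of a two-point inequality followed by induction [Bonami 1970; Ahlswede and Gács 1976]. Nourdin et al. [2020] obtained hypercontractivity restricted to monotone functions in a different setting. Covering a large family by means of small, greedily chosen certificates is the idea of the container method [Balogh et al. 2015; Saxton and Thomason 2015].

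Our lower bounds pass through the problem of satisfying a monotone circuit with few true inputs [Dinur and Safra 2004; Charikar et al. 2016]. We need a gap that these papers do not provide, so we prove it as a lemma. The proof combines Umans' [1999] idea of encoding witnesses so that a small set contains few encodings, the list-size argument of Guruswami et al. [2009], and Marx's [2013] conjunction over hash functions. Our encoding of circuits as datasets is related to reductions for stopping sets [McGregor and Milenkovic 2007].

## 3. Robust closed itemsets

### 3.1 Notation and definitions

Let $A=\{a_1,\dots,a_K\}$ be the set of items. A dataset $D$ is a set of transactions, each consisting of an identifier and a subset of $A$. We assume $K,|D|\ge2$. We write $D(X)$ for the set of transactions that contain the itemset $X$, and $sp(X)=|D(X)|$. An itemset is *closed* if every proper superset has smaller support.

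For $y\notin X$, the *witness set* of $y$ is
$$W(X,y)=\{t\in D(X)\mid y\notin t\}.$$
Thus $X$ is closed in $S\subseteq D$ if and only if $S$ meets $W(X,y)$ for every $y\notin X$. Witness sets can only shrink as $X$ grows.

For a finite set $B$, let $B_\alpha$ be the random subset that contains each element independently with probability $\alpha$. The *robustness* of $X$ is
$$r(X;\alpha)=\Pr[X\text{ is closed in }D_\alpha].$$
Tatti et al. [2014] showed that it is non-decreasing in $\alpha$ and equals $r_{A\setminus X}(X;\alpha)$, where
$$r_Y(X;\alpha)=\sum_{Z\subseteq Y}(-1)^{|Z|}(1-\alpha)^{sp(X)-sp(X\cup Z)}.$$
By inclusion–exclusion, $r_Y(X;\alpha)$ is the probability that $D_\alpha$ meets $W(X,y)$ for all $y\in Y$.

**Example 3.1.** Our running example has five transactions,
$$1\colon a,\qquad 2\colon a,\qquad 3\colon ab,\qquad 4\colon ac,\qquad 5\colon abc.$$
Here $W(a,b)=\{1,2,4\}$ and $W(a,c)=\{1,2,3\}$. Hence $r(a;\alpha)=1-2(1-\alpha)^3+(1-\alpha)^4$.

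### 3.2 Mining with a tolerance

Let $\mathcal R(\alpha,\rho)=\{X\mid r(X;\alpha)\ge\rho\}$.

**Definition 3.2.** Let $0<\alpha\le\beta<1$ and $0<\rho'\le\rho<1$. A collection $\mathcal F$ of itemsets is a *solution* if
$$\mathcal R(\alpha,\rho)\subseteq\mathcal F\subseteq\mathcal R(\beta,\rho').$$

The problem of Tatti et al. is the case $\beta=\alpha$ and $\rho'=\rho$. Throughout the paper,
$$\theta=\frac{\ln(1-\alpha)}{\ln(1-\beta)}.$$
When $\alpha<\beta$ we also use the constants
$$\kappa=\frac\alpha\beta,\qquad \chi=\frac{\alpha(1-\beta)}{\beta(1-\alpha)},\qquad q=\frac{1-\chi}{\theta-\chi},\qquad p=\theta q.$$
The function $-\ln(1-x)/x$ is strictly increasing, so $\theta<\kappa$. The function $\ln(1+z)/z$ is strictly decreasing, and substituting $z=x/(1-x)$ gives $\chi<\theta$. Consequently,
$$\chi<\theta<\kappa<1,\qquad p-1=\chi(q-1),\qquad 1<p<q. \tag{1}$$

We can now state our three main results. The first says that few items are needed in the formula.

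**Proposition 3.3.** *Let $0<\alpha<\beta<1$ and $0<\varepsilon<1$. For every dataset and every itemset $X$ there is a set $Y\subseteq A\setminus X$ with $|Y|\le K^\theta/\varepsilon^p$ such that*
$$r(X;\alpha)\le r_Y(X;\alpha)\le r(X;\beta)+\varepsilon.$$

The second is the mining algorithm. Its *delay* is the longest time spent before the first output, between two outputs, or after the last one.

**Proposition 3.4.** *Fix rational numbers $0<\alpha<\beta<1$ and $0<\rho'<\rho<1$. There is a deterministic algorithm that lists a solution, without repetitions, in polynomial space and with delay $|D|^{O(K^\theta\log K)}$.*

The third gives lower bounds. The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

**Proposition 3.5.** *There is an absolute constant $c_0>0$ such that the following hold for all fixed rational $0<\alpha\le\beta<1$ and $0<\rho'\le\rho<1$.*

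*(a) Unless P = NP, no algorithm computes a solution $\mathcal F$ in time polynomial in $K$, $|D|$, and $|\mathcal F|$.*

*(b) Under ETH, no algorithm does so in time $|D|^{O(K^{c_0\theta})}|\mathcal F|^{O(1)}$.*

*(c) Under ETH, if $\beta=\alpha$ and $0<\gamma<1$, no algorithm does so in time $|D|^{O(K^{1-\gamma})}|\mathcal F|^{O(1)}$.*

*All three statements hold for datasets in which the robustness of every itemset can be computed exactly in polynomial time.*

**Table I.** Closed itemsets, with fixed rates and thresholds in the last column.

| | Tatti et al. [2014] | this paper |
|---|---|---|
| items in the formula | up to $K$, exact value | $\Theta(K^\theta)$ in the worst case, with tolerance |
| mining, $\alpha<\beta$ and $\rho'<\rho$ | no subexponential bound | delay $\lvert D\rvert^{O(K^\theta\log K)}$ |
| hardness | exact test of one itemset, $\alpha$ and $\rho$ in the input | mining, with any fixed tolerance |

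## 4. Computing the measure from few items

In this section $\alpha<\beta$. We first prove the inequality and then use it to discard items.

### 4.1 Subsampling a subsample

Subsampling $B_\beta$ at rate $\kappa$ gives a set distributed as $B_\alpha$. For a function $f$ on the subsets of $B$, define
$$Tf(S)=\operatorname{E}[f(S_\kappa)].$$
We call $f$ *increasing* if $S\subseteq S'$ implies $f(S)\le f(S')$.

**Proposition 4.1.** *If $f$ is non-negative and increasing, then*
$$\operatorname{E}\big[Tf(B_\beta)^q\big]^{1/q}\le \operatorname{E}\big[f(B_\alpha)^p\big]^{1/p}.$$

To prove this we need the case of a single transaction.

**Lemma 4.2.** *If $0\le u\le v$, then*
$$\Big((1-\beta)u^q+\beta\big((1-\kappa)u+\kappa v\big)^q\Big)^{1/q}\le\big((1-\alpha)u^p+\alpha v^p\big)^{1/p}.$$

*Proof.* By homogeneity and continuity we may take $u=1$ and $v=1+x$ with $x\ge0$. We must show that
$$\Phi(x)=\frac1p\ln\big(1-\alpha+\alpha(1+x)^p\big)-\frac1q\ln\big(1-\beta+\beta(1+\kappa x)^q\big)$$
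is non-negative. We have $\Phi(0)=0$. Since $\beta\kappa=\alpha$, we also have $\Phi'=\alpha/g_1-\alpha/g_2$, where
$$g_1(x)=(1-\alpha)(1+x)^{1-p}+\alpha(1+x),$$
$$g_2(x)=(1-\beta)(1+\kappa x)^{1-q}+\beta(1+\kappa x).$$
It suffices to show that $g_2\ge g_1$. Both functions equal 1 at $x=0$. By (1), $(1-\beta)\kappa(q-1)=(1-\alpha)(p-1)$, and so
$$g_2'(x)-g_1'(x)=(1-\alpha)(p-1)\big((1+x)^{-p}-(1+\kappa x)^{-q}\big).$$
This is non-negative because
$$(1+x)^p=\big((1+x)^\theta\big)^q\le(1+\theta x)^q\le(1+\kappa x)^q.\qquad\square$$

*Proof of Proposition 4.1.* We use induction on $|B|$. If $B$ is empty, the two sides are equal. Otherwise pick $t\in B$ and let $B'=B\setminus\{t\}$. For $S\subseteq B'$ put $f_0(S)=f(S)$ and $f_1(S)=f(S\cup\{t\})$. Both functions are increasing, and
$$Tf(S)=Tf_0(S),\qquad Tf(S\cup\{t\})=(1-\kappa)Tf_0(S)+\kappa Tf_1(S).$$
Let $u=\operatorname{E}[f_0(B'_\alpha)^p]^{1/p}$ and $v=\operatorname{E}[f_1(B'_\alpha)^p]^{1/p}$. The induction hypothesis and the triangle inequality for the $q$-norm give
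$$\operatorname{E}[Tf(B_\beta)^q]\le(1-\beta)u^q+\beta\big((1-\kappa)u+\kappa v\big)^q.$$
Also $\operatorname{E}[f(B_\alpha)^p]=(1-\alpha)u^p+\alpha v^p$. Since $f_0\le f_1$, we have $u\le v$, and Lemma 4.2 finishes the proof. $\square$

**Example 4.3.** For $\alpha=1/2$ and $\beta=3/4$ we get $\theta=1/2$, $p=2$, and $q=4$. With $u=1$ and $v=1+x$, Lemma 4.2 reads
$$1+2x+2x^2+\tfrac89x^3+\tfrac4{27}x^4\le1+2x+2x^2+x^3+\tfrac14x^4.$$
This fails for small negative $x$, so Proposition 4.1 is false without monotonicity.

### 4.2 Guards

Our plan is to keep a few witness sets such that a subsample meeting them rarely misses any other given witness set. Fix $0<\varepsilon<1$ and a number $\tau$ with
$$0<\tau\le\varepsilon^pK^{-\theta}. \tag{2}$$

**Definition 4.4.** A *guard* $G$ is a family of subsets of $D$. Let $h(G)$ be the probability that $D_\alpha$ meets every member of $G$. A set $W\subseteq D$ is *safe* for $G$ if
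$$h(G)-h(G\cup\{W\})<\tau.$$
We write $\mathcal L(G)$ for the collection of itemsets $X$ such that $W(X,y)$ is safe for every $y\notin X$.

The difference above is the probability that $D_\alpha$ meets every member of $G$ and misses $W$. In particular, a superset of a safe set is safe.

**Example 4.5.** In the running example let $\alpha=1/2$ and $\tau=1/10$. Neither witness set of $a$ is safe for the empty guard, as each is missed with probability $1/8$. For $G=\{\{1,2,4\}\}$ the two differences are $0$ and $1/16$. Hence $a\in\mathcal L(G)$.

Every itemset has a small guard.

**Lemma 4.6.** *For every itemset $X$ there is a guard $G$, consisting of witness sets of $X$, such that $X\in\mathcal L(G)$ and $h(G)\ge r(X;\alpha)$. It has at most $1/\tau$ members, each of size at most $w=\ln\tau/\ln(1-\alpha)$.*

*Proof.* Start with the empty guard. As long as some witness set of $X$ is unsafe, add it. Each step lowers $h$ by at least $\tau$, so there are at most $1/\tau$ steps. Adding $W$ lowers $h$ by at most $(1-\alpha)^{|W|}$, so every added set has size at most $w$. Finally, a subsample in which $X$ is closed meets all members of $G$. $\square$

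A union bound at rate $\alpha$ only gives $r(X;\alpha)\ge h(G)-K\tau$ for $X\in\mathcal L(G)$, which is useless when $\tau$ is of order $K^{-\theta}$. At rate $\beta$, Proposition 4.1 lets us replace $\tau$ by $\tau^{1/\theta}$.

**Lemma 4.7.** *For every guard $G$ and every $X\in\mathcal L(G)$, we have $r(X;\beta)\ge h(G)-\varepsilon$.*

*Proof.* Let $f(S)=1$ if $S$ meets every member of $G$, and $f(S)=0$ otherwise. This function is increasing. Let $g=Tf$. Then $0\le g\le1$ and $\operatorname{E}[g(D_\beta)]=h(G)$.

Let $W$ be safe and let $B=D\setminus W$. We apply Proposition 4.1 to the restriction of $f$ to subsets of $B$. Using $1-\beta=(1-\alpha)^{1/\theta}$ and $q/p=1/\theta$, we obtain
$$
\begin{aligned}
\operatorname{E}\big[g(D_\beta)^q\,\mathbf 1[D_\beta\cap W=\emptyset]\big]
&=(1-\beta)^{|W|}\operatorname{E}[g(B_\beta)^q]\\
&\le\big((1-\alpha)^{|W|}\operatorname{E}[f(B_\alpha)]\big)^{1/\theta}\\
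&=\big(h(G)-h(G\cup\{W\})\big)^{1/\theta}<\tau^{1/\theta}.
\end{aligned}
$$
Let $I$ be the indicator that $X$ is not closed in $D_\beta$. If $I=1$, then $D_\beta$ misses one of the at most $K$ witness sets of $X$, all of which are safe. By (2),
$$\operatorname{E}[g(D_\beta)^qI]\le K\tau^{1/\theta}\le\varepsilon^q.$$
Jensen's inequality gives $\operatorname{E}[g(D_\beta)I]\le\varepsilon$. Therefore
$$h(G)=\operatorname{E}[g(D_\beta)(1-I)]+\operatorname{E}[g(D_\beta)I]\le r(X;\beta)+\varepsilon.\qquad\square$$

*Proof of Proposition 3.3.* Take $\tau=\varepsilon^pK^{-\theta}$ and the guard $G$ from Lemma 4.6. Let $Y$ contain, for each member of $G$, one item having that witness set. Then $|Y|\le1/\tau$ and $r_Y(X;\alpha)=h(G)$. The two inequalities are given by Lemmas 4.6 and 4.7. $\square$

## 5. Mining patterns

Lemma 4.7 holds for every member of $\mathcal L(G)$, including itemsets that played no part in choosing $G$. This allows us to search over guards instead of itemsets.

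### 5.1 The algorithm

We first show that each guard defines a closure operator. Given an itemset $Z$, repeatedly add an item $y\notin Z$ whose current witness set $W(Z,y)$ is unsafe. Let $cl_G(Z)$ be the itemset reached when no such item remains.

**Lemma 5.1.** *The itemset $cl_G(Z)$ belongs to $\mathcal L(G)$ and is contained in every member of $\mathcal L(G)$ that contains $Z$.*

*Proof.* The first claim is the stopping condition. Suppose that $Z\subseteq X\in\mathcal L(G)$ and $y\notin X$. Then $W(Z,y)\supseteq W(X,y)$ is safe, so $y$ is not added. Hence the procedure never leaves $X$. $\square$

Let $\varepsilon=\rho-\rho'$. Choose $\tau$ to be the reciprocal of an integer, satisfying (2) and within a constant factor of equality. Call a guard *admissible* if $h(G)\ge\rho$ and it has at most $1/\tau$ members, each of size at most $w$. Define
$$\mathcal F=\bigcup_{G\text{ admissible}}\mathcal L(G).$$

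We list $\mathcal F$ by running Ganter's [1984] next-closure step for all guards at once. Itemsets are ordered lexicographically by their characteristic vectors, with $a_1$ most significant. In this order a subset never comes after its superset.

> **Algorithm 1.** Listing robust closed itemsets.
>
> 1. Let $X$ be the first of the itemsets $cl_G(\emptyset)$, over all admissible $G$.
> 2. Output $X$. If $X=A$, stop.
> 3. For each $a_i\notin X$, let $Z_i=(X\cap\{a_1,\dots,a_{i-1}\})\cup\{a_i\}$.
> 4. Replace $X$ by the first of the itemsets $cl_G(Z_i)$, over all such $i$ and all admissible $G$. Go to Step 2.

*Proof of Proposition 3.4.* Lemma 4.6 gives $\mathcal R(\alpha,\rho)\subseteq\mathcal F$, and Lemma 4.7 gives $\mathcal F\subseteq\mathcal R(\beta,\rho')$. So $\mathcal F$ is a solution.

By Lemma 5.1, Step 1 finds the first member of $\mathcal F$. Every candidate in Step 4 belongs to $\mathcal F$ and comes after $X$. Conversely, let $Y\in\mathcal L(G)$ come after $X$, with $G$ admissible, and let $i$ be the first position where they differ. Then $Z_i\subseteq Y$, so $cl_G(Z_i)\subseteq Y$. Thus Step 4 finds the successor of $X$ in $\mathcal F$.

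A guard of the allowed size is described by at most $w/\tau$ symbols, each a transaction or a blank. Hence we examine at most $(|D|+1)^{w/\tau}$ guards, one at a time. Admissibility and safety are decided exactly with the formula
$$h(G)=\sum_{G'\subseteq G}(-1)^{|G'|}(1-\alpha)^{|\bigcup G'|}.$$
This takes $2^{1/\tau}$ times a polynomial number of steps, and polynomial space. Step 4 makes $O(K^3)$ such tests per guard. Since $1/\tau=O(K^\theta)$ and $w=O(\log K)$, the bounds follow. $\square$

To impose a minimum support, discard infrequent candidates and stop when none is left. The proof is unchanged, since $cl_G(Z_i)\subseteq Y$ is frequent whenever $Y$ is.

The delay becomes polynomial if $\beta$ approaches 1 at any polynomial rate.

**Corollary 5.2.** *Fix rational $\alpha$ and $\rho'<\rho$ in $(0,1)$, and fix $\gamma>0$. For $\beta=1-K^{-\gamma}$ and sufficiently large $K$, a solution can be listed with polynomial delay.*

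*Proof.* Here $K^\theta=(1-\alpha)^{-1/\gamma}$. Moreover, $\chi=O(K^{-\gamma})=o(\theta)$, so $p\le2$ for large $K$. Hence (2) holds with a constant $\tau$, and then $w$ is constant as well. $\square$

### 5.2 Optimality of the exponent

Neither the short formula nor the covering by closure systems admits a smaller exponent.

**Proposition 5.3.** *Fix $\alpha<\beta$ and $\rho'\le\rho$ in $(0,1)$. For all large $K$ there is a dataset with $O(K\log K)$ transactions in which writing any solution as a union of intersection-closed collections requires $2^{\Omega(K^\theta)}$ collections. Moreover, for every fixed $\varepsilon<1$, Proposition 3.3 requires $|Y|=\Omega(K^\theta)$ in the worst case.*

*Proof.* Let $d$ be the largest integer with $(1-\beta)^d\ge2\ln(1/\rho')/K$. Then $(1-\alpha)^d=\Theta(K^{-\theta})$. For each item $a$, take $d$ copies of the transaction $A\setminus\{a\}$. The witness sets of any itemset are disjoint and have size $d$, so at any rate $x$,
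$$r(X;x)=\big(1-(1-x)^d\big)^{K-|X|}.$$
Every itemset missing exactly $s=\lfloor(1-\rho)(1-\alpha)^{-d}\rfloor=\Theta(K^\theta)$ items lies in $\mathcal R(\alpha,\rho)$. Every member of $\mathcal R(\beta,\rho')$ misses at most $K/2$ items.

A non-empty intersection-closed subcollection of $\mathcal R(\beta,\rho')$ has a least member. It therefore contains at most $\binom{\lfloor K/2\rfloor}{s}\le2^{-s}\binom Ks$ itemsets that miss exactly $s$ items. So at least $2^s$ collections are needed.

For the last claim, build the dataset with a value $\rho'$ such that $(\rho')^2+\varepsilon<1$. Then $r(\emptyset;\beta)\le(\rho')^2$, whereas $r_Y(\emptyset;\alpha)\ge1-|Y|(1-\alpha)^d$. $\square$

## 6. Hardness of mining

In this section we prove Proposition 3.5. A *monotone circuit* consists of inputs, AND gates, and OR gates, with one output node. An empty AND is 1 and an empty OR is 0. The size of a circuit counts its nodes and wires. We write $opt(C)$ for the least number of true inputs that make $C$ output 1, or $\infty$ if no assignment does.

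### 6.1 From circuits to datasets

Let $C$ have size $M\ge2$, and let $k,d,d'$ be positive integers. We build a dataset $D(C,k,d,d')$ from $k$ disjoint copies of $C$. Each node $v$ of each copy receives its own block $B_v$ of transactions. The block has size $d$ if $v$ is an input and size $d'$ otherwise.

A *rule* is a pair $(t,V)$ of a transaction and a set of nodes. We create the following rules:

- $(t,\{u\})$ for each AND gate $v$, each $t\in B_v$, and each child $u$ of $v$;
- $(t,V)$ for each OR gate $v$ and each $t\in B_v$, where $V$ is the set of children of $v$;
- $(t,\{o\})$ for every transaction $t$ and each of the $k$ output nodes $o$.

We define an item by naming the transactions that *lack* it. Each node $v$ has an item that is missing exactly from $B_v$. Each rule $(t,V)$ has an item that is missing exactly from $\{t\}\cup\bigcup_{u\in V}B_u$.

Let $X$ be closed and let $E=D(X)$. A node $v$ is *active* if $B_v$ meets $E$. A transaction $t\in E$ is *critical* if there is a rule $(t,V)$ such that no node of $V$ is active. Let $n_v$ be the number of critical transactions in $B_v$.

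**Lemma 6.1.** *The dataset has the following properties.*

*(a) For every closed $X$ and every rate $x$,*
$$r(X;x)=\prod_{v:\ n_v>0}x^{n_v}\prod_{v\text{ active}:\ n_v=0}\big(1-(1-x)^{|B_v\cap E|}\big).$$

*(b) If $opt(C)\le s$, then some closed $X\ne A$ has $sp(X)\ge k$ and satisfies, at every rate $x$,*
$$1-r(X;x)\le ks(1-x)^d+kM(1-x)^{d'}.$$

*(c) If a copy of $C$ has an active output and no critical transaction, then at least $opt(C)$ of its inputs are active.*

*Proof.* (a) As $X$ is closed, its witness sets are the non-empty intersections of $E$ with the sets that define the items. The node items give the sets $B_v\cap E$ for active $v$. If a rule $(t,V)$ has an active node $u\in V$, its witness set contains $B_u\cap E$ and is redundant. Otherwise it gives $\{t\}$ when $t\in E$, and nothing when $t\notin E$.

Thus $X$ stays closed exactly when the subsample contains all critical transactions and meets $B_v\cap E$ for every active $v$. The blocks are disjoint, which gives the product.

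(b) Take an accepted assignment with at most $s$ true inputs. Let $E$ be the union of the blocks of all true nodes in all copies, and let $X$ be the intersection of the transactions in $E$. Then $X$ is closed, and it contains the item of a node exactly when that node is false. Hence $X\ne A$ and $D(X)=E$. The set $E$ contains the $k$ output blocks and no critical transaction. Now apply (a).

(c) In this copy, all children of an active AND gate are active, and some child of an active OR gate is active. Set the active inputs to 1 and the others to 0. By induction every active node, including the output, evaluates to 1. $\square$

An itemset that is not closed has robustness 0. So part (a) evaluates every itemset in polynomial time.

**Lemma 6.2.** *Fix parameters as in Proposition 3.5. There are constants $k$ and $c\ge1$ with the following property. Given $C$ and an integer $1\le s\le M$, one can choose $d,d'$ so that $D(C,k,d,d')$ has $K,|D|=O(M\log M)$ and*

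- *if $opt(C)\le s$, every solution contains an itemset of support at least $k$;*
- *if $opt(C)\ge cs^{1/\theta}$, no solution contains such an itemset, and every solution has at most $(|D|+1)^k$ members.*

*Proof.* Choose $k$ with $\beta^k<\rho'$. Let $d$ and $d'$ be the least integers such that
$$ks(1-\alpha)^d\le\frac{1-\rho}2\qquad\text{and}\qquad kM(1-\alpha)^{d'}\le\frac{1-\rho}2.$$
Both are positive and $O(\log M)$, which gives the size bound. The first case follows from Lemma 6.1(b).

By the minimality of $d$,
$$(1-\beta)^d=\big((1-\alpha)^d\big)^{1/\theta}\ge\Big(\frac{(1-\alpha)(1-\rho)}{2ks}\Big)^{1/\theta}.$$
Hence there is a constant $c\ge1$ such that $cs^{1/\theta}(1-\beta)^d\ge\ln(1/\beta)$.

Suppose that $opt(C)\ge cs^{1/\theta}$, and let $X$ be closed with $sp(X)\ge k$. If some output is inactive, every transaction of $E$ is critical, so $r(X;\beta)\le\beta^k$.

Otherwise, consider the factors that one copy contributes in Lemma 6.1(a). If the copy has a critical transaction, their product is at most $\beta$. If it has none, Lemma 6.1(c) bounds their product by
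$$\big(1-(1-\beta)^d\big)^{opt(C)}\le\exp\big(-cs^{1/\theta}(1-\beta)^d\big)\le\beta.$$
Again $r(X;\beta)\le\beta^k<\rho'$.

So every member of a solution is closed and has support below $k$. A closed itemset is determined by its supporting transactions, which gives the count. $\square$

### 6.2 Circuits with a large gap

To use Lemma 6.2 for small $\theta$, we must separate $opt(C)\le s$ from $opt(C)$ being at least a large power of $s$.

**Lemma 6.3.** *There is an absolute constant $c_1$ such that the following holds for every fixed integer $m\ge2$. A 3-CNF formula $\varphi$ on $n\ge m$ variables can be transformed in polynomial time into a monotone circuit $C$ of size between $n^{2m}$ and $n^{c_1m}$. If $\varphi$ is satisfiable, then $opt(C)\le2mn^3$. Otherwise $opt(C)\ge n^m$.*

*Proof.* Let $L=n^m$. We may assume that $\varphi$ has no repeated clauses.

*The encoding.* We use the code of Parvaresh and Vardy [2005], with the argument of Guruswami et al. [2009]. Choose a prime $P$ with $mn^2<P\le2mn^2$ and an irreducible polynomial $\Lambda\in\mathbb F_P[Y]$ of degree $n$. The latter can be found deterministically in time polynomial in $n$ and $P$ [Shoup 1990]. For a binary string $x$ of length at most $n$, put
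$$f_x=\sum_jx_jY^{j-1},\qquad f_{x,l}=f_x^{\,n^l}\bmod\Lambda,$$
$$\Gamma(x)=\big\{(f_{x,0}(y),\dots,f_{x,m-1}(y))\mid y\in\mathbb F_P\big\}\subseteq U=\mathbb F_P^m.$$

We claim that if $S\subseteq U$ and $|S|<L$, then fewer than $L$ strings of any given length satisfy $\Gamma(x)\subseteq S$. By counting coefficients, some non-zero polynomial $Q$ in $m$ variables, of degree below $n$ in each, vanishes on $S$. If $\Gamma(x)\subseteq S$, then $Q(f_{x,0},\dots,f_{x,m-1})$ vanishes on $\mathbb F_P$. Its degree is below $P$, so it is the zero polynomial.

Hence $f_x$ is a root of $Q(Z,Z^n,\dots,Z^{n^{m-1}})$ in the field $\mathbb F_P[Y]/(\Lambda)$. Distinct monomials of $Q$ give distinct powers of $Z$, so this polynomial is non-zero and has degree below $L$. Distinct strings of the same length give distinct field elements. This proves the claim.

*Registers.* The circuit has an input $z_u$ for each $u\in U$, and $S$ denotes the set of $u$ with $z_u=1$. Call a string *good* if $\Gamma(x')\subseteq S$ for each of its non-empty prefixes $x'$. The circuit will store the good strings in hash tables.

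A *register* of length $i$ consists of a wire $e$ and wires $b_{j,0},b_{j,1}$ for $1\le j\le i$. It *holds* $x$ if $e=1$ and $b_{j,x_j}=1$ for all $j$. It holds $x$ *exactly* if, in addition, all other wires are 0. It is *empty* if all wires are 0.

De Morgan's laws turn any Boolean circuit $\psi(x)$ into a monotone circuit $\psi^+$ on the wires $b_{j,0},b_{j,1}$, with a constant-factor increase in size. The value of $\psi^+$ is $\psi(x)$ if the register holds $x$ exactly. By monotonicity, it is at least $\psi(x)$ if the register holds $x$.

*Tables.* The table for a prime $\pi$ has a register $R_{i,a}$ of length $i$ for each $0\le i\le n$ and $a\in\mathbb Z_\pi$. At level 0, the register $R_{0,0}$ holds the empty string and the others are empty. For each $R_{i,a}$ with $i<n$ and each bit $b$, we compute from its wires the gate
$$e\wedge\bigwedge_{u\in U}\big(z_u\vee\psi_{u,b}^+\big),\qquad\text{where }\psi_{u,b}(x)=\mathbf 1[u\notin\Gamma(xb)]. \tag{3}$$
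We extend the register by two constant wires encoding $b$, and take the AND of every wire with (3). Call the result the *contribution* of $(a,b)$. The register $R_{i+1,a'}$ is the wire-by-wire OR of the contributions with $2a+b\equiv a'\pmod\pi$.

The table accepts if $e\wedge\varphi^+$ is true for some register at level $n$. The circuit $C$ is the AND of the tables for the first $J=n^2L^2+1$ primes.

These primes are at most $J^2$, and $n^{2m}\le|U|\le(2n^3)^m$. Since $m\le n$, the circuits for $\psi_{u,b}$ and $\varphi$ have size $n^{O(1)}$ with an absolute exponent. The bounds on size and construction time follow.

*Satisfiable formulas.* Let $x$ satisfy $\varphi$, and let $S$ be the union of $\Gamma(x')$ over the non-empty prefixes $x'$ of $x$. Then $|S|\le nP\le2mn^3$. If a register holds $x'$ and $x'b$ is a prefix of $x$, then (3) is true. By induction, in every table each prefix is held by the register indexed by its binary value modulo $\pi$. So all tables accept.

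*Unsatisfiable formulas.* Suppose that $|S|<L$. By the claim, there are at most $nL^2$ pairs of distinct good strings of equal length. The binary values of such a pair differ by a non-zero integer of absolute value below $2^n$, which has fewer than $n$ prime divisors. So one of our $J$ primes, say $\pi$, divides none of these differences.

In the table for $\pi$, the register $R_{i,a}$ holds exactly the good string of length $i$ and residue $a$ if there is one, and is empty otherwise. This follows by induction on $i$. An empty register makes empty contributions. A register that holds a good string $x$ exactly contributes exactly $xb$ if $xb$ is good, and makes an empty contribution otherwise. Distinct good strings go to distinct registers.

Since no string satisfies $\varphi$, this table rejects, and so does $C$. $\square$

### 6.3 The lower bounds

*Proof of Proposition 3.5.* A miner can be used to distinguish the two cases of Lemma 6.2. Run it for the time that its bound allows when $|\mathcal F|=(|D|+1)^k$. Report the second case if it stops and has output only itemsets of support below $k$. Otherwise report the first case. Robustness in these datasets is computable in polynomial time by Lemma 6.1(a).

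For (a) and (b), apply Lemma 6.3 with $m=\lceil4/\theta\rceil\le5/\theta$, and let $s=2mn^3$. For large $n$ we have $s\le M$ and $cs^{1/\theta}\le n^m$. So the two cases correspond to $\varphi$ being satisfiable or not. Moreover, $K,|D|\le n^{6c_1/\theta}$ for large $n$.

An output-polynomial miner therefore decides 3-SAT in polynomial time, which proves (a). Put $c_0=1/(12c_1)$. Then $K^{c_0\theta}\le\sqrt n$, so a miner as in (b) decides 3-SAT in time $2^{O(\sqrt n\log n)}$. This contradicts ETH.

For (c) we have $\theta=1$, and a constant gap suffices. We use two published results.

- Under ETH, 3-CNF formulas with $n$ variables and clauses in total cannot be decided in time $2^{o(n)}$ [Impagliazzo et al. 2001].
- For every constant $\delta>0$, such a formula can be transformed in polynomial time into a label cover instance with $n^{1+o(1)}$ edges and a constant number of labels [Moshkovitz and Raz 2010]. The instance is a bipartite graph with a set of allowed label pairs on each edge. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\delta$ of them.

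Take $\delta<c^{-2}$ and remove isolated vertices. For each vertex $u$ and each label, create an AND gate over $\deg(u)$ inputs of its own. For each edge, take the OR, over its allowed pairs, of the AND of the two label gates. Let $C$ be the AND over all edges, and let $s$ be twice the number of edges. Then $M=n^{1+o(1)}$ and $s\le M$. If the formula is satisfiable, then $opt(C)\le s$.

Suppose that $C$ accepts an assignment with fewer than $cs$ true inputs. Let $\ell_u\ge1$ be the number of true label gates at $u$. The average of $(\ell_u+\ell_v)/2$ over the edges $uv$ is below $c$. Give each vertex a uniformly random label among those with a true gate. The edge $uv$ is satisfied with probability at least
$$\frac1{\ell_u\ell_v}\ge\Big(\frac{\ell_u+\ell_v}2\Big)^{-2}.$$
By convexity, the expected fraction of satisfied edges is at least $c^{-2}>\delta$. So the formula is satisfiable.

Lemma 6.2 thus applies with $K,|D|=n^{1+o(1)}$. A miner as in (c) would decide the formula in time $2^{o(n)}$, contradicting ETH. $\square$

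### 6.4 Ordering patterns

Tatti et al. also define a parameter-free order, in which $X\preceq Y$ if $r(X;\alpha)\le r(Y;\alpha)$ for all $\alpha$ sufficiently close to 1. For closed itemsets they estimate it heuristically. The itemset $A$ always has robustness 1, and our datasets show that the next position is already hard to fill.

**Corollary 6.4.** *Finding a $\preceq$-largest itemset among those different from $A$ is NP-hard, even in datasets where any two itemsets can be compared in polynomial time.*

*Proof.* Deciding whether $opt(C)\le s$ is NP-hard, since it includes vertex cover. Consider $D(C,1,2,3)$ and write $z=1-\alpha$. By Lemma 6.1(a), we can expand the robustness of any itemset as a polynomial in $z$ in polynomial time. Hence we can compare itemsets.

If $opt(C)\le s$, some $X\ne A$ has $1-r(X;\alpha)\le sz^2+Mz^3$. Now suppose that $opt(C)>s$, and let $X\ne A$. If $X$ is not closed or has a critical transaction, then $1-r(X;\alpha)\ge z$. Otherwise $D(X)$ is non-empty, so the output is active, and Lemma 6.1(c) gives $1-r(X;\alpha)\ge1-(1-z^2)^{s+1}$.

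Thus $opt(C)\le s$ if and only if a largest itemset $X\neq A$ satisfies $\lim_{z\to0^+}(1-r(X;\alpha))/z^2\le s$. This can be read from its polynomial. $\square$

## 7. Discussion

Evaluating an itemset and finding one are separate difficulties. Sampling removes the first once an additive error is accepted. Proposition 3.5 shows that the second remains under every fixed tolerance, so a faster way of evaluating robustness on its own will not give an efficient miner.

The exponent $\theta$ is exact for the number of items in the formula and for coverings by closure systems. For arbitrary algorithms we have only placed the best exponent between $c_0\theta$ and $\theta$, assuming ETH. The loss comes from the size of the circuit in Lemma 6.3, and we leave open whether it can be removed.

Our results are worst-case bounds, and we report no experiments. Trying every admissible guard will rarely be practical. However, Lemma 4.7 applies to each guard separately. Guards built from a few known robust itemsets therefore already give collections whose members all carry a robustness guarantee. How much of $\mathcal R(\alpha,\rho)$ they cover in real data remains to be tested.

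## 8. Summary

We have shown that a tolerance in the sampling rate reduces the number of items needed in the robustness formula from $K$ to $O(K^\theta)$, and that this is best possible. The same argument gives a deterministic miner for robust closed itemsets whose delay is subexponential in $K$ for datasets of polynomial size. Output-polynomial mining is impossible for all fixed parameters unless P = NP. Under ETH, the exponent $\theta$ is optimal up to a constant factor, and a tolerance in the rate is necessary for any exponent below 1.
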